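# Second-Order Convergence of Trust-Region Interior-Point Algorithms at Weak* and Bang-Bang Limit Points for Problems with a Continuous Hessian Kernel

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ulbrich, Ulbrich, and Heinkenschloss proved that, at norm accumulation points of their trust-region interior-point method for pointwise bounds in $L^p$, the Hessian is positive semidefinite on the inactive set. Nothing guarantees that such points exist, and for bang-bang controls the conclusion is empty. We give a modified method, with steps built from pointwise operations and finite symmetric eigenvalue problems, and obtain their conclusion under fewer assumptions. We prove more when the Hessian is a fixed nonnegative multiplication operator plus an integral operator whose continuous kernel depends weak*-continuously on the control. Then, with an $L^1$ trust region and consistent Hessian approximations, every weak* accumulation point satisfies a stronger second-order condition, which accounts for the motion of switching surfaces. At regular bang-bang points this is the no-gap condition, so nondegenerate accumulation points of this kind are strict local minimizers in $L^1$. With exact Hessians whose kernels are Hölder continuous in space and Lipschitz continuous in the control, a finite-resolution form of the condition is reached in polynomially many iterations. An example shows that the original method can converge to a saddle point that the new condition excludes.

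**Key words.** Infinite-dimensional optimization, bound constraints, trust-region methods, interior-point algorithms, bang-bang control, no-gap second-order conditions, weak* convergence.

**AMS subject classifications.** 49M37, 49K30, 65K05, 90C30, 90C48

## 1. Introduction

We study the limit points of trust-region interior-point algorithms for the problem

$$\text{(P)}\qquad \text{minimize } f(u)\quad\text{subject to}\quad u\in\mathcal B:=\{u\in L^\infty(\Omega): a\le u\le b\}.$$

The set $\Omega\subset\mathbb R^n$ is open, nonempty, and of finite Lebesgue measure. The bounds $a,b\in L^\infty(\Omega)$ satisfy $\operatorname{ess\,inf}(b-a)>0$. The objective is twice differentiable and may be nonconvex.

Ulbrich, Ulbrich, and Heinkenschloss [15] carried the affine-scaling method of Coleman and Li [5] over to (P). Their main result [15, Thm. 7.3] concerns accumulation points in the norm of $L^p$, $2\le p\le\infty$. Every such point $\bar u$ is stationary, and $\nabla^2f(\bar u)$ is positive semidefinite on functions supported in $\{a<\bar u<b\}$.

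This theorem has two limitations that matter for control problems without a Tikhonov term. First, $\mathcal B$ is weak* compact but not norm compact, so the theorem may have no point to apply to. Second, solutions of such problems are often bang-bang, with a gradient that is nonzero almost everywhere. The inactive set is then null, and even the critical cone in $L^p$ is $\{0\}$. Whether $\bar u$ is a minimizer depends on what happens when its switching surface moves. Casas, Wachsmuth, and Wachsmuth [3] gave sufficient conditions for this situation, and Christof and Wachsmuth [4] found the no-gap condition, which contains an integral over the switching surface.

Later algorithmic work has taken other directions. Local superlinear convergence of the affine-scaling method is proved in [14]. The function-space trust-region methods in [13], [1], and [10] have first-order guarantees; [10] uses an $L^1$ trust region and treats weak* accumulation points. Wachsmuth and Wachsmuth [16] prove local superlinear convergence of a Newton method for bang-bang controls with regular switching.

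In finite dimensions, complexity bounds are known for scaled second-order conditions [7], [11], [17], and for stronger measures defined by global minimization of a model [2]. These results do not yield the surface condition by discretization. In § 4.1 we exhibit a saddle point of (P) that is a strict local minimizer on arbitrarily fine meshes. To our knowledge, no global convergence theorem for a descent method for (P) has provided the condition of [4].

We keep strictly feasible iterates and the ratio test of [15], but change the condition on the trial steps and the control of the radius. For consistent Hessian approximations we prove the following.

1. Under the differentiability assumptions of [15], every norm accumulation point satisfies the conclusion of [15, Thm. 7.3]. No $L^\infty$-bound on the gradient, uniform continuity of the scaled gradient, or uniform bound on the model Hessians is needed (Theorem 7.6(a)).
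2. Suppose that the Hessian has the continuous-kernel structure (A2) of § 2. Then weak* accumulation points exist, and each satisfies that conclusion and a stronger necessary condition (O4). Nothing is assumed about the structure of the limit (Theorem 7.6(b)).
3. At a regular bang-bang point, (O4) is the no-gap condition. A nondegenerate accumulation point of this kind is a strict local minimizer with quadratic growth in $L^1$ (Theorem 7.6(c)).
4. With exact Hessians and Hölder and Lipschitz bounds on the kernel, a finite-resolution form of (O4) is reached after polynomially many iterations of polynomial cost (Theorem 7.8).

The hypotheses of [15, Thm. 7.3] do not imply (O4), even for a quadratic objective (Proposition 4.1).

The main new device is the *switching step* of § 4.3. It measures how much of the control can be moved at a given marginal cost, solves an eigenvalue problem weighted by these amounts, and turns the eigenvector into a feasible step. It never locates a switching surface. The other ingredients are borrowed. Comparison with Cauchy and eigenvector steps goes back to [12], resetting the radius is used in [6] and [8], and filling the cheapest points first is the bathtub principle [9].

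Pointwise statements about elements of $L^q(\Omega)$ hold almost everywhere. We write $\|\cdot\|_q$ for the norm of this space, $\langle v,w\rangle=\int_\Omega vw\,dx$, and $1_E$ for an indicator function. The set $\mathcal B^\circ$ consists of all $u$ with $a+\delta\le u\le b-\delta$ for some $\delta>0$. The gradient is denoted by $g$, and $f_k=f(u_k)$, $g_k=g(u_k)$. A kernel $H\in C(\bar\Omega\times\bar\Omega)$ is identified with its integral operator. For a finite signed measure $\pi$ we put $H[\pi]=\iint H\,d\pi\,d\pi$.

The assumptions are stated in § 2, the optimality conditions in § 3, and the algorithm in § 4. Two continuity estimates follow in § 5. First-order convergence is proved in § 6 and second-order convergence in § 7. Two proofs are deferred to the appendix.

## 2. Review of the affine-scaling algorithm and problem setting

Let $d_{\rm I}(u)$ equal $u-a$ where $g(u)>0$, $b-u$ where $g(u)<0$, and the smaller of the two elsewhere. With its standard scaling, the method of [15] uses the model

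$$\psi_k(s)=\langle s,g_k\rangle+\frac12\langle s,B_ks\rangle+\frac12\int_\Omega\frac{|g_k|}{d_{\rm I}(u_k)}\,s^2\,dx,\tag{1}$$

where $B_k$ approximates the Hessian. Its second-order theorem requires $u_k+s_k\in\mathcal B^\circ$, $\|w_ks_k\|_p\le\beta_0\Delta_k$, and

$$\psi_k(s_k)<\beta\inf\{\psi_k(s):u_k+s\in\mathcal B,\ \|w_ks\|_p\le\Delta_k\},\tag{2}$$

with a weight such as $w_k=1$ or $w_k=d_{\rm I}(u_k)^{-1/2}$. The authors remark that comparison with Cauchy steps and directions of negative curvature would suffice. They also assume that $g$ is bounded in $L^\infty$ on $\mathcal B$, that the scaled gradient is uniformly continuous, and that $(B_k)$ is bounded.

We work in one of two settings. In each, $p$ is the exponent of the trust-region norm. The first setting retains only the differentiability assumptions of [15].

**(A1)** $2\le p\le\infty$, and $f$ is twice continuously Fréchet differentiable near $\mathcal B$ in $L^p(\Omega)$. If $p=\infty$, then for $u\in\mathcal B$ we also require that $g(u)\in L^1$, that $\nabla^2f(u)$ maps $L^\infty$ into $L^1$, and that it maps bounded sequences converging to zero almost everywhere to null sequences in $L^1$.

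**(A2)** $p=1$ and $\Omega$ is bounded. There are a function $0\le\alpha\in L^\infty(\Omega)$, a map $g:\mathcal B\to L^1(\Omega)$, and symmetric kernels $H(u)\in C(\bar\Omega\times\bar\Omega)$ such that, for $u,u+s\in\mathcal B$,

$$g(u+s)=g(u)+\alpha s+\int_0^1H(u+ts)s\,dt,$$

$$f(u+s)=f(u)+\langle s,g(u)\rangle+\tfrac12\langle s,\alpha s\rangle+\int_0^1(1-t)\langle s,H(u+ts)s\rangle\,dt.$$

The map $u\mapsto H(u)$ is continuous from the weak* topology of $\mathcal B$ to the uniform norm. We write $\nabla^2f(u)=\alpha+H(u)$.

The case $\alpha=0$ is allowed. Under (A2), $f$ is bounded on $\mathcal B$. Recall that $\mathcal B$ is compact and metrizable in the weak* topology.

For example, let $Y$ be a Banach space, $F\in C^2(Y)$, and $Ku=\int_\Omega u(x)\mathsf k(x)\,dx$ with $\mathsf k\in C(\bar\Omega;Y)$ and $\Omega$ bounded. Then $f(u)=F(Ku)+\frac12\langle u,\alpha u\rangle$ satisfies (A2) with $H(u)(x,y)=F''(Ku)(\mathsf k(x),\mathsf k(y))$. This covers the solution operator of the Poisson–Dirichlet problem on a smooth domain with $n\le3$ and $Y=L^2(\Omega)$.

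**Convention.** Convergence in $\mathcal B$, and the term *accumulation point*, refer to the $L^p$-norm under (A1) and to the weak* topology under (A2).

**(A3)** Under (A1), each $B_k$ is a bounded symmetric bilinear form on $L^p$. Under (A2), $B_k=\alpha+H_k$ with a continuous symmetric kernel $H_k$. Along every subsequence of iterates converging to a point $\bar u$, we have $\|B_k-\nabla^2f(\bar u)\|\to0$.

Here $\|\cdot\|$ is the norm of bilinear forms on $L^p$. Under (A2) the last requirement says that $H_k\to H(\bar u)$ uniformly. Assumption (A3) corresponds to [15, (A7)] and holds for $B_k=\nabla^2f(u_k)$.

## 3. Necessary optimality conditions and response measures

### 3.1. The classical conditions

Put $I=\{a<\bar u<b\}$. The conditions of [15] are:

**(O1)** $\bar u\in\mathcal B$.

**(O2)** $g(\bar u)=0$ on $I$, $g(\bar u)\ge0$ on $\{\bar u=a\}$, and $g(\bar u)\le0$ on $\{\bar u=b\}$.

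**(O3)** $\langle s,\nabla^2f(\bar u)s\rangle\ge0$ for all $s\in L^\infty(\Omega)$ vanishing outside $I$.

For $\bar u\in\mathcal B$, condition (O2) is equivalent to $\chi(\bar u)=0$, where

$$\chi(u):=\|d_{\rm I}(u)g(u)\|_1=\max_{v\in\mathcal B}\langle u-v,g(u)\rangle .$$

### 3.2. A stronger second-order condition

Assume (A2). For $u\in\mathcal B$ and $\tau>0$ define, pointwise,

$$\begin{aligned}z^+(u,\tau)&=\max\big(\{0\}\cup\{z\in[0,b-u]:\ g(u)+\alpha z\le\tau\}\big),\\ z^-(u,\tau)&=\max\big(\{0\}\cup\{z\in[0,u-a]:\ -g(u)+\alpha z\le\tau\}\big).\end{aligned}\tag{3}$$

These functions tell how far $u(x)$ can be raised or lowered at marginal cost at most $\tau$, ignoring the integral operator. They are measurable and nondecreasing in $\tau$.

**Definition 3.1.** A finite Borel measure $\rho\ge0$ on $\bar\Omega$ is a *response measure* at $\bar u\in\mathcal B$ if, for both signs,

$$\int\varphi\,d\rho\le\liminf_{\tau\downarrow0}\frac{\langle\varphi,z^\pm(\bar u,\tau)\rangle}{\tau}\qquad\text{for all }0\le\varphi\in C(\bar\Omega).$$

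The condition that our algorithm attains is

**(O4)** $\displaystyle Q_\rho(\xi):=\int\xi^2\,d\rho+H(\bar u)[\xi\rho]\ge0$ for every response measure $\rho$ at $\bar u$ and every $\xi\in L^2(\rho)$.

It holds at every local minimizer in $L^1$; see Corollary 7.7.

**Lemma 3.2.** *Let (A2), (O1), and (O2) hold, and put $\bar g=g(\bar u)$.*

*(i) Condition (O4) implies (O3).*

*(ii) Let $\alpha=0$, $a,b\in C(\bar\Omega)$, and $\bar g\in C(\bar\Omega)\cap C^1(\Omega)$. With $\mathcal H^{n-1}$ denoting Hausdorff measure, set*

$$Z=\{x\in\Omega:\bar g(x)=0,\ \nabla\bar g(x)\ne0\},\qquad\sigma=\frac{b-a}{|\nabla\bar g|}\,\mathcal H^{n-1}|_Z .$$

*Then the restriction of $\sigma$ to any compact subset of $Z$ is a response measure.*

*Proof.* (i) On $I$ we have $\tau^{-1}z^\pm(\bar u,\tau)\to1/\alpha\in(0,\infty]$. By Fatou's lemma, $\rho=1_I(\alpha+\varepsilon)^{-1}dx$ is a response measure for every $\varepsilon>0$. For $s$ as in (O3), the choice $\xi=(\alpha+\varepsilon)s$ gives $\langle s,\nabla^2f(\bar u)s\rangle+\varepsilon\|s\|_2^2\ge0$. Let $\varepsilon\downarrow0$.

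(ii) On the open set $O=\{\nabla\bar g\ne0\}$, the zeros of $\bar g$ form a null set. Hence $z^\pm(\bar u,\tau)=(b-a)1_{\{0<\pm\bar g\le\tau\}}$ on $O$. Using $\bar g$ as a local coordinate, we obtain

$$\tau^{-1}\langle\varphi,z^\pm(\bar u,\tau)\rangle\longrightarrow\int\varphi\,d\sigma\qquad(\tau\downarrow0)\tag{4}$$

for $\varphi\in C_c(O)$. For a general $\varphi\ge0$, apply (4) after multiplying by a cutoff in $C_c(O;[0,1])$ that equals one on the given compact set. □

For $b=-a=1$, the measure $\sigma$ is the one that represents the derivative of the signum function in [16].

### 3.3. Regular bang-bang points

We call a point $\bar u$ as in Lemma 3.2(ii) a *regular bang-bang point* if:

- $\nabla\bar g\ne0$ at every zero of $\bar g$ in $\Omega$;
- the set $\{|\bar g|\le\tau\}$ has measure $O(\tau)$;
- $H(\bar u)(x,\cdot)=0$ for every $x\in\Gamma:=\{x\in\partial\Omega:\bar g(x)=0\}$.

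The last requirement allows for homogeneous Dirichlet conditions. Define the growth modulus

$$\mathcal G(\bar u)=\liminf_{v\in\mathcal B,\ 0<\|v-\bar u\|_1\to0}\frac{f(v)-f(\bar u)}{\|v-\bar u\|_1^2}.$$

**Proposition 3.3.** *At a regular bang-bang point, $\sigma$ is finite and is a response measure. If $Q_\sigma\ge0$ on $L^2(\sigma)$, then $\mathcal G(\bar u)\ge0$. If $Q_\sigma(\xi)>0$ for all $\xi\ne0$, then $\mathcal G(\bar u)>0$.*

This is essentially the no-gap theorem of Christof and Wachsmuth [4, § 6.2]. We give a proof in our notation in § 9.1. We call $\bar u$ *nondegenerate* if the self-adjoint operator on $L^2(\sigma)$ associated with $Q_\sigma$ is injective.

## 4. The algorithm

### 4.1. A saddle point that the affine-scaling method can approach

Consider

$$\Omega=(-1,1),\qquad b=-a=1,\qquad f(u)=\int_\Omega xu\,dx-\Big(\int_\Omega u\,dx\Big)^2.\tag{5}$$

This problem satisfies (A2) with $\alpha=0$ and $H\equiv-2$. It also satisfies the assumptions of [15] in $L^2$.

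The point $\bar u=-\operatorname{sign}x$ has $g(\bar u)=x$ and is a regular bang-bang point. Here $\sigma$ is a point mass of size $2$ at the origin, and $Q_\sigma(1)=-6$. Thus (O4) fails. Indeed, moving the switch from $0$ to $t$ changes $f$ by $-3t^2$.

Now discretize by piecewise constants on any mesh with a node at $0$. Then $\bar u$ is a stationary vertex of the discrete box at which no partial derivative vanishes. It is therefore a strict local minimizer of the discrete problem.

**Proposition 4.1.** *Apply the method of [15] in $L^2$ to (5), with the model (1), exact Hessians, either weight from § 2, and any $\beta\in(0,1)$, $\beta_0>0$, $\Delta_0>0$. For sufficiently small $\varepsilon_0>0$, the sequence*

$$u_k=(1-\varepsilon_k)\bar u,\qquad\varepsilon_{k+1}=\varepsilon_k^2,$$

*is a run of that method in which every step satisfies (2) and is accepted.*

The proof is in § 9.2. The last term of (1) makes it too expensive to move from one bound to the other. We therefore judge steps by the predicted decrease

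$$\mathrm{pred}(s)=-\langle s,g(u)\rangle-\tfrac12\langle s,Bs\rangle ,$$

where $u\in\mathcal B$ is the current point and $B$ is the model Hessian.

### 4.2. Cauchy steps and interior curvature steps

All levels $l,i,j$ below are nonnegative integers. For $\nu\in2^{-i}\mathbb Z^n$ let

$$\lambda_\nu(x)=\prod_{q=1}^n\max\{0,\,1-2^i|x_q-\nu_q|\}$$

be the hat function of level $i$. Let $N_i$ be the set of nodes with $\int_\Omega\lambda_\nu>0$. If $\Omega$ is unbounded, keep only those with $|\nu|_\infty\le i$. Put $\hat\lambda_\nu=\lambda_\nu/\|\lambda_\nu\|_1$. For bounded $\Omega$, the hats of one level sum to one on $\bar\Omega$.

The *Cauchy step* of level $j$ is

$$c=-2^{-j}d_{\rm I}(u)\operatorname{sign}g(u).\tag{6}$$

Next let $d=\min\{u-a,b-u\}$. If $N_i\neq\emptyset$, let $y$ be a Euclidean unit eigenvector for the smallest eigenvalue of $(\langle d\lambda_\nu,B\,d\lambda_{\nu'}\rangle)_{\nu,\nu'\in N_i}$. The two *interior curvature steps* of level $(i,j)$ are

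$$c=\pm2^{-j}d\sum_{\nu\in N_i}y_\nu\lambda_\nu .\tag{7}$$

All these steps satisfy $u+c\in\mathcal B$ and $\|c\|_p\le2^{-j}D$, where $D:=\max\{1,\|b-a\|_p\}$.

### 4.3. Switching steps

Assume (A2), and let $B=\alpha+H$ with a continuous symmetric kernel $H$. Fix $l\le i$ and $j$, and put $\tau=2^{-j}$ and $\delta=2^{-i}\tau$. The *switching step* of level $(l,i,j)$ is constructed as follows.

**(S1) Measure the response.** For $\nu\in N_i$ set

$$r^0_\nu=\min_{\pm}\ \min_{q=1,\dots,2^i}\frac{\langle\lambda_\nu,z^\pm(u,q\delta)\rangle}{q\delta}.\tag{8}$$

**(S2) Cap it.** Divide $N_i$ into groups according to the half-open cube of the grid $2^{-l}\mathbb Z^n$ that contains the node. In a group $P$ with $\sum_{\nu\in P}r^0_\nu\le2^l$, put $r_\nu=r_\nu^0$. In every other group, obtain the $r_\nu$ by scaling the $r_\nu^0$ by a common factor so that they sum to $2^l$. There are at most $C_\Omega2^{nl}$ groups, with $C_\Omega\ge1$ depending only on $\Omega$. Hence

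$$\sum_\nu r_\nu\le R_l:=C_\Omega2^{(n+1)l}.$$

**(S3) Solve an eigenvalue problem.** On the nodes with $r_\nu>0$, put $A_{\nu\nu'}=\langle\hat\lambda_\nu,H\hat\lambda_{\nu'}\rangle$. Write the smallest eigenvalue of $(\sqrt{r_\nu}A_{\nu\nu'}\sqrt{r_{\nu'}})$ as $-1-\theta$. If there are no such nodes, or if $\theta\le0$, the step is zero. Otherwise take a corresponding eigenvector $(\sqrt{r_\nu}\,y_\nu)$ with $\max|y_\nu|=\tau$, and put $m_\nu=r_\nu y_\nu$. Then

$$Am=-(1+\theta)y.\tag{9}$$

On the remaining nodes put $m_\nu=0$.

**(S4) Move the mass.** If $m_\nu\ne0$, let $\varsigma_\nu$ be its sign, and put $z_0=0$ and $z_q=z^{\varsigma_\nu}(u,q\delta)$. By (8), $\langle\lambda_\nu,z_{2^i}\rangle\ge r_\nu\tau\ge|m_\nu|$. Let $v_\nu$ be the first point on the polygon through $z_0,z_1,\dots,z_{2^i}$ with $\langle\lambda_\nu,v_\nu\rangle=|m_\nu|$. The step is

$$c=\sum_{m_\nu\ne0}\varsigma_\nu\lambda_\nu v_\nu .\tag{10}$$

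Pointwise, $u+c$ is a convex combination of $u$ and the feasible functions $u+\varsigma_\nu v_\nu$. Thus $u+c\in\mathcal B$.

The hats overlap, so they see both sides of a switching surface wherever it lies. The cap is needed because $r_\nu^0$ can blow up as $\tau\downarrow0$, for instance on a singular arc. It bounds the total weight independently of $i$ and $j$.

### 4.4. Formulation of the algorithm

Put $J_k=\lceil\log_2(k+2)\rceil$. The *comparison set* $\mathcal C_k$ is formed at $(u_k,B_k)$, using all levels up to $J_k$. It consists of $0$, the Cauchy steps, and either the interior curvature steps, under (A1), or the switching steps, under (A2). Write $\mathrm{pred}_k$ for the predicted decrease at $(u_k,B_k)$, and $\mathrm{ared}_k(s)=f_k-f(u_k+s)$.

**Algorithm 4.2 (Trust-region interior-point algorithm with comparison steps).** Choose $\beta,\eta\in(0,1)$ and $u_0\in\mathcal B^\circ$. For $k=0,1,\dots$:

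1. Choose $B_k$ and form $\mathcal C_k$.
2. For $\Delta=1,\frac12,\dots,2^{-J_k}$, in this order:
   - Compute $s$ with $u_k+s\in\mathcal B^\circ$, $\|s\|_p\le\Delta$, and
   $$\mathrm{pred}_k(s)\ge\beta\max\{\mathrm{pred}_k(c):c\in\mathcal C_k,\ \|c\|_p\le\Delta\}.\tag{11}$$
   - If $\mathrm{ared}_k(s)\ge\eta\,\mathrm{pred}_k(s)$, set $u_{k+1}=u_k+s$ and end iteration $k$.
3. If no step was accepted, set $u_{k+1}=u_k$.

A trial step always exists. If the maximum in (11) is zero, take $s=0$. Otherwise multiply a maximizer by a factor slightly below one. Any other step satisfying these requirements, such as an affine-scaling Newton step, may be used instead. Since $0\in\mathcal C_k$, the sequence $(f_k)$ is nonincreasing.

For bounded $\Omega$, iteration $k$ can be carried out with $O(k^n)$ applications of $B_k$, $O(\log^3k)$ symmetric eigenvalue problems of order $O(k^n)$, and $O(\log k)$ evaluations of $f$. It also needs one gradient and polynomially many pointwise operations and integrals. We treat all these operations as exact.

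## 5. Continuity estimates

**Lemma 5.1.** *Assume (A1) or (A2), and (A3). Let $u_k\to\bar u$ along an infinite index set $\mathcal K$. For every $\varepsilon>0$ there is $\Delta_\varepsilon>0$ such that, for all large $k\in\mathcal K$,*

$$|\mathrm{ared}_k(s)-\mathrm{pred}_k(s)|\le\varepsilon\|s\|_p^2\qquad\text{whenever }u_k+s\in\mathcal B,\ \|s\|_p\le\Delta_\varepsilon .$$

*Proof.* The left side equals $|\int_0^1(1-t)\langle s,(\nabla^2f(u_k+ts)-B_k)s\rangle\,dt|$. If the claim fails, then along a subsequence there are feasible steps $s_k$ with $\|s_k\|_p\to0$ and $\|\nabla^2f(u_k+s_k)-B_k\|>\varepsilon$.

However, $u_k+s_k\to\bar u$. Under (A2) this holds because an $L^1$-null sequence that is bounded in $L^\infty$ is weak* null. Continuity of the Hessian and (A3) give a contradiction. □

The next lemma lets us work with weak* limits.

**Lemma 5.2.** *Assume (A2), and let $u_k\to\bar u$ weak\* in $\mathcal B$. Put $\tilde g(u)=g(u)-\alpha u$. Then $\|\tilde g(u_k)-\tilde g(\bar u)\|_\infty\to0$. Moreover, for $0<\tau'<\tau$ and $0\le\varphi\in C(\bar\Omega)$,*

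$$\liminf_{k\to\infty}\langle\varphi,z^\pm(u_k,\tau)\rangle\ge\langle\varphi,z^\pm(\bar u,\tau')\rangle .$$

*Proof.* The set $\{H(u)(x,\cdot):u\in\mathcal B,\ x\in\bar\Omega\}$ is compact in $C(\bar\Omega)$. The bounded weak* null sequence $u_k-\bar u$ tends to zero uniformly on this set. The formula for $g$ in (A2) now gives the first claim.

Put $E=\{z^+(\bar u,\tau')>0\}$ and $v=\bar u+z^+(\bar u,\tau')\le b$. On $E$ we have $\tilde g(\bar u)+\alpha v\le\tau'$. Hence, for large $k$,

$$g(u_k)+\alpha(v-u_k)=\tilde g(u_k)+\alpha v\le\tau\quad\text{on }E.$$

By (3), $z^+(u_k,\tau)\ge1_E(v-u_k)$. The right side converges weak* to $z^+(\bar u,\tau')$. The proof for $z^-$ is symmetric. □

## 6. Convergence to first-order optimal points

**Lemma 6.1.** *Let $\kappa>0$ and $2^{-J_k}\le t\le1$. Suppose that some $c\in\mathcal C_k$ satisfies $\|c\|_p\le t$ and $\mathrm{pred}_k(c)\ge\kappa t^2$. Suppose also that*

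$$|\mathrm{ared}_k(s)-\mathrm{pred}_k(s)|\le\tfrac14(1-\eta)\beta\kappa\|s\|_p^2\tag{12}$$

*for all feasible $s$ with $\|s\|_p\le2t$. Then $f_k-f_{k+1}\ge\eta\beta\kappa t^2$.*

*Proof.* Every trial step with radius $\Delta\ge t$ has $\mathrm{pred}_k(s)\ge\beta\kappa t^2$. One of the radii lies in $[t,2t)$. If the loop reaches it, then (12) bounds the model error by $(1-\eta)\beta\kappa t^2\le(1-\eta)\mathrm{pred}_k(s)$, and the step is accepted. Thus some step with radius at least $t$ is accepted. □

We will show that each failure of optimality leads to the following property of a sequence $(u_k,B_k)_{k\in\mathcal K}$.

**(D)** There is $\kappa>0$ for which arbitrarily small $t>0$ have this property: for all sufficiently large $k\in\mathcal K$, some $c\in\mathcal C_k$ satisfies $\|c\|_p\le t$ and $\mathrm{pred}_k(c)\ge\kappa t^2$.

How large $k$ must be may depend on $t$.

**Lemma 6.2.** *Assume (A1) or (A2), and (A3). No convergent subsequence of the iterates of Algorithm 4.2 has property (D).*

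*Proof.* Let $u_k\to\bar u$ along $\mathcal K$. The nonincreasing sequence $(f_k)$ is bounded below, by $f(\bar u)$ under (A1) and by $\inf_{\mathcal B}f$ under (A2).

If (D) holds, use Lemma 5.1 to fix a $t\le1$ from (D) so small that (12) holds for all large $k\in\mathcal K$. Since $J_k\to\infty$, Lemma 6.1 gives a decrease of at least $\eta\beta\kappa t^2$ infinitely often. This is impossible. □

**Theorem 6.3.** *Assume (A1) or (A2), and (A3). Every accumulation point of Algorithm 4.2 satisfies (O1) and (O2). Under (A2), also $\chi(u_k)\to0$.*

*Proof.* Let $u_k\to\bar u$ along $\mathcal K$. Then $\bar u\in\mathcal B$. By (A3), there is $C_0\ge0$ with $\langle v,B_kv\rangle\le C_0$ for all $k\in\mathcal K$ and all $|v|\le b-a$.

If $\chi(u_k)\ge\varepsilon$ and $2^{-j}\le\varepsilon/(C_0+D^2)$, the Cauchy step (6) satisfies

$$\|c\|_p\le2^{-j}D,\qquad\mathrm{pred}_k(c)\ge2^{-j}\varepsilon-\tfrac12C_04^{-j}\ge(2^{-j}D)^2.\tag{13}$$

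A subsequence of $\mathcal K$ with $\chi(u_k)\ge\varepsilon>0$ would therefore have property (D). Hence $\chi(u_k)\to0$ along $\mathcal K$.

For every $v\in\mathcal B$ it follows that

$$\langle\bar u-v,g(\bar u)\rangle\le\liminf_{k\in\mathcal K}\langle u_k-v,g_k\rangle\le0 .$$

Under (A1), the first inequality follows from continuity. Under (A2), it follows from Lemma 5.2 and the weak lower semicontinuity of the convex function $u\mapsto\langle u-v,\alpha u\rangle$ on $L^2$. This proves (O2).

Under (A2), every subsequence has a convergent subsequence, which gives the last assertion. □

## 7. Convergence to second-order optimal points

### 7.1. Decrease of the comparison steps

**Lemma 7.1.** *Assume (A1) and (A3). If $u_k\to\bar u$ along $\mathcal K$ and (O3) fails at $\bar u$, then (D) holds.*

*Proof.* By (A1), the form $s\mapsto\langle s,\nabla^2f(\bar u)s\rangle$ is continuous under bounded almost everywhere convergence. Let $s$ violate (O3), and put $\bar d=\min\{\bar u-a,b-\bar u\}$. Restricting $s$ to $\{\bar d>\delta\}$ for a small $\delta>0$, we may assume that $s=\bar dh$ with $h\in L^\infty$.

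The functions $h_i=\sum_{\nu\in N_i}\langle h,\hat\lambda_\nu\rangle\lambda_\nu$ are bounded by $\|h\|_\infty$ and converge to $h$ at its Lebesgue points in $\Omega$. Thus, for some fixed $i$, the matrix $(\langle\bar d\lambda_\nu,\nabla^2f(\bar u)\bar d\lambda_{\nu'}\rangle)$ has a smallest eigenvalue $-2\theta<0$.

The matrices used in (7) converge to this matrix along $\mathcal K$. Their smallest eigenvalues are therefore eventually at most $-\theta$. Choosing the sign in (7) so that $\langle c,g_k\rangle\le0$ gives $\mathrm{pred}_k(c)\ge\theta4^{-j}/2$. This is (D), with $t=2^{-j}D$ and $\kappa=\theta/(2D^2)$. □

For the rest of this subsection we assume (A2). In the next two lemmas, $u\in\mathcal B$ and $B=\alpha+H$ are arbitrary, and we use the notation of § 4.3. Let $L\ge1$ bound $|H|$. Let $\omega$ be a modulus of continuity for $H$, in the sense that

$$|H(x,y)-H(x',y')|\le\omega(h)\qquad\text{if }|x-x'|_\infty\le h,\ |y-y'|_\infty\le h .$$

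**Lemma 7.2.** *Suppose that $\theta>0$ in (S3) and $2^{1-i}L+\omega(2^{1-i})\le\theta/(2R_l)$. Then the switching step satisfies*

$$\|c\|_1\le R_l\tau,\qquad\mathrm{pred}(c)\ge\frac{\theta\tau^2}{4R_lL^2}.$$

*Proof.* Put $S=\sum r_\nu y_\nu^2$ and $T=\sum|m_\nu|$. By (10), the Cauchy–Schwarz inequality, and (9), respectively,

$$\|c\|_1\le T\le R_l\tau,\qquad T^2\le R_lS,\qquad\tau\le LT.\tag{14}$$

We first estimate the local terms. Fix $\nu$ with $m_\nu\ne0$, and let $v$ run along the polygon in (S4) from $0$ to $v_\nu$. Put

$$M=\langle\lambda_\nu,v\rangle,\qquad E=\langle\lambda_\nu,\ \varsigma_\nu g(u)v+\tfrac12\alpha v^2\rangle .$$

On the edge from $z_{q-1}$ to $z_q$, the function $v$ is nondecreasing and changes only where $z_q>0$. At these points $\varsigma_\nu g(u)+\alpha v\le q\delta$, by (3). Also, $M\ge\langle\lambda_\nu,z_{q-1}\rangle\ge r_\nu(q-1)\delta$, by (8). Consequently

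$$dE\le q\delta\,dM\le(M/r_\nu+\delta)\,dM .$$

Integration gives $E\le m_\nu^2/(2r_\nu)+\delta|m_\nu|$ at $v=v_\nu$. The function $s\mapsto g(u)s+\frac12\alpha s^2$ is pointwise convex and vanishes at zero, and the hats sum to one. Therefore

$$\langle c,g(u)\rangle+\tfrac12\langle c,\alpha c\rangle\le\tfrac12S+\delta T.\tag{15}$$

We next estimate the integral operator. The function $\varsigma_\nu\lambda_\nu v_\nu$ has constant sign and integral $m_\nu$. On the product of the supports of $\lambda_\nu$ and $\lambda_{\nu'}$ in $\bar\Omega$, the kernel differs from its average $A_{\nu\nu'}$ by at most $\omega(2^{1-i})$. With (9), this gives

$$\langle c,Hc\rangle\le m^TAm+\omega(2^{1-i})T^2=-(1+\theta)S+\omega(2^{1-i})T^2.\tag{16}$$

By (14), $\delta T\le2^{-i}LT^2$. Combining (14)–(16), we obtain

$$\mathrm{pred}(c)\ge\frac{T^2}{2}\Big(\frac{\theta}{R_l}-2^{1-i}L-\omega(2^{1-i})\Big)\ge\frac{\theta T^2}{4R_l}\ge\frac{\theta\tau^2}{4R_lL^2}.\qquad\square$$

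We say that a finite measure $\rho\ge0$ on $\bar\Omega$ *fits $u$ at level $(i,j)$* if $\int\lambda_\nu\,d\rho\le r_\nu^0$ for all $\nu\in N_i$, with $r^0_\nu$ from (8). This is Definition 3.1 at finite resolution. A single eigenvalue problem detects negative curvature for all such measures of bounded mass.

**Lemma 7.3.** *Let $\rho$ fit $u$ at level $(i,j)$. Suppose that $\int\xi^2d\rho=1$ and $1+H[\xi\rho]\le-\varepsilon<0$. Let $l\le i$ satisfy*

$$\rho(\bar\Omega)\le2^l,\qquad\omega(3\cdot2^{-l})\rho(\bar\Omega)\le\frac\varepsilon2,\qquad2^{1-i}L+\omega(2^{1-i})\le\frac{\varepsilon}{4R_l}.\tag{17}$$

*Then the switching step of level $(l,i,j)$ satisfies $\|c\|_1\le t$ and $\mathrm{pred}(c)\ge\kappa t^2$, where*

$$t=R_l2^{-j},\qquad\kappa=\frac{\varepsilon}{8R_l^3L^2}.\tag{18}$$

*Proof.* For each group $P$ put

$$\Lambda_P=\sum_{\nu\in P}\lambda_\nu,\qquad r_P=\sum_{\nu\in P}r_\nu,\qquad M_P=\int\Lambda_P\xi\,d\rho .$$

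Since $\rho$ fits $u$ and has mass at most $2^l$,

$$r_P=\min\Big\{2^l,\sum_{\nu\in P}r_\nu^0\Big\}\ge\int\Lambda_P\,d\rho .$$

Groups with $r_P=0$ thus have $\Lambda_P\rho=0$ and can be omitted. For $\nu\in P$ set $\tilde y_\nu=M_P/r_P$ and $\tilde m_\nu=r_\nu\tilde y_\nu$. By the Cauchy–Schwarz inequality,

$$\sum_\nu r_\nu\tilde y_\nu^2=\sum_P\frac{M_P^2}{r_P}\le\sum_P\int\Lambda_P\xi^2\,d\rho=1 .$$

Let $\bar A_{PP'}$ be the average of $H$ with respect to the probability densities $r_P^{-1}\sum_{\nu\in P}r_\nu\hat\lambda_\nu$ and $r_{P'}^{-1}\sum_{\nu\in P'}r_\nu\hat\lambda_\nu$. The support of $\Lambda_P$ has diameter at most $3\cdot2^{-l}$ in the maximum norm. Hence $|H-\bar A_{PP'}|\le\omega(3\cdot2^{-l})$ on the product of the two supports. It follows that

$$\tilde m^TA\tilde m=\sum_{P,P'}M_PM_{P'}\bar A_{PP'}\le H[\xi\rho]+\omega(3\cdot2^{-l})\Big(\int|\xi|\,d\rho\Big)^2\le-1-\frac\varepsilon2 .$$

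Testing the matrix in (S3) with $(\sqrt{r_\nu}\,\tilde y_\nu)$ shows that $\theta\ge\varepsilon/2$. Lemma 7.2 now applies. □

**Lemma 7.4.** *Let $u_k\to\bar u$ weak\* in $\mathcal B$, and let $\rho$ be a response measure at $\bar u$. Fix $\vartheta\in(0,1)$ and $i$. For every sufficiently large $j$, the measure $\vartheta\rho$ fits $u_k$ at level $(i,j)$ for all large $k$.*

*Proof.* Only the finitely many nodes with $\rho_\nu:=\int\lambda_\nu\,d\rho>0$ need to be considered. By Definition 3.1, for large $j$ all of them satisfy

$$\langle\lambda_\nu,z^\pm(\bar u,\tau')\rangle>\sqrt\vartheta\,\tau'\rho_\nu\qquad\text{for }0<\tau'\le2^{-j}.$$

Fix such a $j$, and put $\delta=2^{-i-j}$. For $q=1,\dots,2^i$, Lemma 5.2 with $\tau'=\sqrt\vartheta\,q\delta$ gives

$$\liminf_{k\to\infty}\langle\lambda_\nu,z^\pm(u_k,q\delta)\rangle>\vartheta q\delta\rho_\nu .$$

There are finitely many of these inequalities. Hence $r^0_\nu\ge\vartheta\rho_\nu$ for all $\nu$ once $k$ is large. □

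**Lemma 7.5.** *Let $(u_k)_{k\in\mathcal K}\subset\mathcal B$ converge weak\* to $\bar u$, and let $B_k=\alpha+H_k$ with continuous symmetric kernels $H_k\to H(\bar u)$ uniformly. If (O4) fails at $\bar u$, then (D) holds.*

*Proof.* Choose a response measure $\rho$ and a function $\xi$ with $\int\xi^2d\rho=1$ and $1+H(\bar u)[\xi\rho]<0$. Choose $\vartheta\in(0,1)$ and $\varepsilon>0$ such that $1+\vartheta H(\bar u)[\xi\rho]=-2\varepsilon$. Put $\rho'=\vartheta\rho$ and $\xi'=\xi/\sqrt\vartheta$. Then $\int\xi'^2d\rho'=1$, and $1+H_k[\xi'\rho']\le-\varepsilon$ for large $k\in\mathcal K$.

The uniformly convergent kernels have a common bound $L$ and a common modulus $\omega$ with $\omega(0+)=0$. Fix first $l$ and then $i\ge l$ so that (17) holds for $\rho'$.

By Lemma 7.4, for every large $j$ the measure $\rho'$ fits $u_k$ at level $(i,j)$ for all large $k\in\mathcal K$. Since $J_k\to\infty$, the switching step of level $(l,i,j)$ eventually belongs to $\mathcal C_k$. Lemma 7.3 yields (D), because $\kappa$ in (18) does not depend on $j$. □

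### 7.2. The main theorem

**Theorem 7.6.** *Let $(u_k)$ be generated by Algorithm 4.2, and let (A3) hold.*

*(a) Under (A1), every accumulation point in $L^p$ satisfies (O1)–(O3).*

*(b) Under (A2), weak\* accumulation points exist, and every one satisfies (O1)–(O4).*

*(c) Under (A2), let a weak\* accumulation point $\bar u$ be a regular bang-bang point. Then $Q_\sigma\ge0$ and $\mathcal G(\bar u)\ge0$. If $\bar u$ is nondegenerate, there are $\kappa,\delta>0$ with*

$$f(v)\ge f(\bar u)+\kappa\|v-\bar u\|_1^2\qquad\text{for all }v\in\mathcal B\text{ with }\|v-\bar u\|_1\le\delta .$$

*Proof.* Conditions (O1) and (O2) follow from Theorem 6.3. Under (A1), Lemmas 6.2 and 7.1 give (O3).

Under (A2), accumulation points exist by compactness. Lemmas 6.2 and 7.5 give (O4), and Lemma 3.2(i) gives (O3).

In (c), $\sigma$ is a response measure by Proposition 3.3, so $Q_\sigma\ge0$. A nonnegative form whose associated operator is injective is positive on every nonzero vector. The remaining assertions follow from Proposition 3.3. □

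The switching steps also prove that (O4) is a necessary condition.

**Corollary 7.7.** *Assume (A2). If $\bar u\in\mathcal B$ and $\mathcal G(\bar u)\ge0$, then (O4) holds. In particular, it holds at every local minimizer in $L^1$. At a regular bang-bang point, (O4) is equivalent to $\mathcal G(\bar u)\ge0$.*

*Proof.* Suppose that (O4) fails, and apply Lemma 7.5 to the constant sequence $(\bar u,\nabla^2f(\bar u))$. For arbitrarily small $t$ we obtain a feasible $c\neq0$ with $\|c\|_1\le t$ and $f(\bar u+c)-f(\bar u)\le-\kappa t^2+o(t^2)$. Thus $\mathcal G(\bar u)<0$. The converse at regular bang-bang points is Proposition 3.3. □

### 7.3. Worst-case complexity

For a quantitative result we add the following assumption.

**(A4)** $B_k=\nabla^2f(u_k)$, and there are $L\ge1$ and $\gamma\in(0,1]$ such that every $H(u)$ is bounded by $L$ and has modulus $\omega(h)=Lh^\gamma$. Moreover, $\|H(u)-H(v)\|_\infty\le L\|u-v\|_1$ on $\mathcal B$.

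We call $u\in\mathcal B$ *$(\varepsilon,i,j)$-critical* if $\chi(u)\le\varepsilon$ and

$$\int\xi^2d\rho+H(u)[\xi\rho]\ge-\varepsilon\int\xi^2d\rho\tag{19}$$

for every $\rho$ of mass at most $1/\varepsilon$ that fits $u$ at level $(i,j)$, and every $\xi\in L^2(\rho)$.

**Theorem 7.8.** *Assume (A2) and (A4). For each $\varepsilon\in(0,1]$ there is an integer $j_\varepsilon\le C\log(2/\varepsilon)$ with the following property. For every integer $J\ge j_\varepsilon$, all but at most*

$$C\,\varepsilon^{-1-2(n+1)/\gamma}\,4^J$$

*iterates of Algorithm 4.2 are $(\varepsilon,i,j)$-critical simultaneously for all $j_\varepsilon\le i,j\le J$. The constant $C$ depends only on $\Omega$, $L$, $\gamma$, $\beta$, $\eta$, and upper bounds for $\|b-a\|_\infty$, $\|\alpha\|_\infty$, and $f(u_0)-\inf_{\mathcal B}f$.*

*Proof.* Let $l$ be minimal with $L(3\cdot2^{-l})^\gamma\le\varepsilon^2/2$. Then $2^l\ge1/\varepsilon$ and $R:=R_l\le C\varepsilon^{-2(n+1)/\gamma}$. Put

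$$\kappa=\frac{\varepsilon}{8R^3L^2}\le1,\qquad C_0=\|\alpha\|_\infty\|b-a\|_2^2+L\|b-a\|_1^2 .$$

Let $j_\varepsilon\ge l$ be minimal such that $h=2^{-j_\varepsilon}$ satisfies

$$2Lh+L(2h)^\gamma\le\frac\varepsilon{4R},\qquad h\le\frac{\varepsilon}{C_0+D^2},\qquad L\max\{R,D\}h\le\tfrac34(1-\eta)\beta\kappa .\tag{20}$$

Then $j_\varepsilon\le C\log(2/\varepsilon)$. By (A4), the model error is at most $L\|s\|_1^3/6$. The last inequality in (20) therefore implies $t\le1$ and (12) for every $t\le\max\{R,D\}h$.

Let $k\ge2^J$, so that $J_k\ge J$. Suppose that $u_k$ is not $(\varepsilon,i,j)$-critical for some $j_\varepsilon\le i,j\le J$.

If $\chi(u_k)>\varepsilon$, then (13) and Lemma 6.1, with $1$ in place of $\kappa$, give $f_k-f_{k+1}\ge\eta\beta4^{-J}$. Otherwise (19) fails for some $\rho$ and $\xi$, and we normalize $\int\xi^2d\rho=1$. Our choices ensure (17), so Lemmas 7.3 and 6.1 apply. In both cases,

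$$f_k-f_{k+1}\ge\frac{\eta\beta\varepsilon}{8RL^2}\,4^{-J}.$$

The number of exceptional indices is thus at most

$$2^J+\frac{8RL^2\,(f(u_0)-\inf_{\mathcal B}f)}{\eta\beta\varepsilon}\,4^J.\qquad\square$$

For $J=j_\varepsilon$, the number of iterations needed to reach such a point is polynomial in $1/\varepsilon$, for fixed $n$ and $\gamma$. So is the total number of operations counted in § 4.4. The algorithm does not need to know $\varepsilon$, $L$, or $\gamma$, and the bound does not deteriorate as $\alpha\to0$.

The finite-resolution test is consistent with (O4). Fix $\varepsilon$, and take points that pass the tests of Theorem 7.8 with $J\to\infty$. By Lemma 7.4, letting $\vartheta\uparrow1$, any weak* limit of these points satisfies (19) for all its response measures of mass at most $1/\varepsilon$.

## 8. Conclusions and future work

For Hessians of the form (A2), a monotone trust-region interior-point method attains a second-order condition at every weak* accumulation point. This condition contains the one in [15] and becomes the no-gap condition of [4] at regular bang-bang points. It is enforced by eigenvalue computations, without globally minimizing a quadratic over the box. In the general $L^p$ setting, the same framework gives the conclusion of [15, Thm. 7.3] under fewer assumptions.

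Several questions remain. Condition (O4) tests only variations that can be made in both directions, and we do not claim that it is free of a gap at irregular points. Singular kernels, as in some boundary control problems, are covered only by Theorem 7.6(a), when (A1) holds. The exponents in Theorem 7.8 have not been optimized. We have neither tested the method numerically nor analyzed its local rate, for which a combination with the Newton steps of [14] or [16] would be natural.

## 9. Appendix

### 9.1. Proof of Proposition 3.3

Write $z^\pm(\tau)=z^\pm(\bar u,\tau)=(b-a)1_{\{0<\pm\bar g\le\tau\}}$ and $X=\bar\Omega\setminus\Gamma$. By regularity, there is $C_1>0$ with $\|z^\pm(\tau)\|_1\le C_1\tau$ for all $\tau>0$. Lemma 3.2(ii) and exhaustion of $Z$ by compact sets show that $\sigma(Z)\le C_1$ and that $\sigma$ is a response measure.

For $\varphi\in C_c(X)$, the zeros of $\bar g$ in the support of $\varphi$ form a compact subset of $Z$. Hence (4) also holds for these $\varphi$. Using continuous majorants, we get

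$$\limsup_{\tau\downarrow0}\tau^{-1}\langle1_F,z^\pm(\tau)\rangle\le\sigma(F)\qquad\text{for compact }F\subset X.\tag{21}$$

For $y\in\mathbb R$ define, pointwise, $\Phi(y)=\int_0^{|y|}z^{\operatorname{sign}y}(\tau)\,d\tau$. This equals the maximum of $(y-\bar g)s$ over $a-\bar u\le s\le b-\bar u$. Thus every feasible $s$ satisfies

$$\bar gs\ge ys-\Phi(y).\tag{22}$$

We may assume $\mathcal G(\bar u)<\infty$. Choose feasible $s_k$ that realize this lower limit, with $t_k=\|s_k\|_1\to0$. After passing to a subsequence, $s_k/t_k$ converges weak* to a measure $\pi$ on $\bar\Omega$. By (A2) and continuity of the kernel,

$$\mathcal G(\bar u)=E+\tfrac12H(\bar u)[\pi],\qquad E:=\lim_{k\to\infty}t_k^{-2}\langle s_k,\bar g\rangle\in[0,\infty).$$

Let $\zeta\in C_c(X)$. By Fubini's theorem,

$$t_k^{-2}\int_\Omega\Phi(t_k\zeta)\,dx=\sum_\pm\int_0^{\|\zeta\|_\infty}t_k^{-1}\langle1_{\{\pm\zeta\ge r\}},z^\pm(t_kr)\rangle\,dr .$$

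The integrands are bounded by $C_1r$. By (21) and Fatou's lemma, the upper limit is at most

$$\sum_\pm\int_0^\infty r\,\sigma(\{\pm\zeta\ge r\})\,dr=\tfrac12\int\zeta^2d\sigma .$$

Taking $y=t_k\zeta(x)$ in (22), we conclude that

$$\int\zeta\,d\pi-\tfrac12\int\zeta^2d\sigma\le E\qquad\text{for all }\zeta\in C_c(X).$$

By scaling $\zeta$ and applying the Riesz representation theorem, $\pi|_X=\xi\sigma$ for some $\xi$ with $\frac12\int\xi^2d\sigma\le E$. The kernel vanishes when either argument lies in $\Gamma$, so $H(\bar u)[\pi]=H(\bar u)[\xi\sigma]$. Therefore $\mathcal G(\bar u)\ge\frac12Q_\sigma(\xi)$.

This proves the assertion for $Q_\sigma\ge0$, and the strict assertion if $\xi\ne0$. If $\xi=0$, then $\mathcal G(\bar u)=E$. Taking $y=t_kr\operatorname{sign}s_k(x)$ in (22) gives $E\ge r-C_1r^2$ for every $r>0$. Hence $E>0$. □

### 9.2. Proof of Proposition 4.1

At $u=(1-\varepsilon)\bar u$ we have $g(u)=x$ and $d_{\rm I}(u)=\varepsilon$. For a feasible step $s$, put $z=\varepsilon+s\operatorname{sign}x\in[0,2]$. The model (1) becomes

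$$\psi(s)=-\frac\varepsilon2+\frac1{2\varepsilon}\int_\Omega|x|z^2\,dx-\Big(\int_\Omega z\operatorname{sign}x\,dx\Big)^2 .$$

For $0<r<1$, split the last integral at $|x|=r$ and apply the Cauchy–Schwarz inequality on $\{|x|>r\}$. This gives

$$\Big(\int_\Omega z\operatorname{sign}x\,dx\Big)^2\le32r^2+4\log(1/r)\int_\Omega|x|z^2\,dx .$$

With $r=e^{-1/(8\varepsilon)}$, every feasible step therefore satisfies

$$\psi(s)\ge-\frac\varepsilon2-32e^{-1/(4\varepsilon)} .$$

The step $s=(\varepsilon-\varepsilon^2)\bar u$ has $z=\varepsilon^2$ and $\psi(s)=-\frac\varepsilon2(1-\varepsilon^2)$. The ratio of this value to the lower bound tends to one as $\varepsilon\downarrow0$. Hence (2) holds for all small $\varepsilon$, whatever the radius.

The new point lies in $\mathcal B^\circ$, and $\|w_ks\|_2\le\sqrt{2\varepsilon}\le\beta_0\Delta_0$ for small $\varepsilon$. Since $f$ is quadratic, actual and predicted decrease agree. Every step is thus accepted, and the radius never decreases. Induction on $k$ proves the claim. □
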